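# Convergence rates for ℓ¹-regularization with non-injective operators: the sharp exponent for almost all weights

Claude

*Autonomous unpublished manuscript*

**Key words:** sparsity promoting regularization, non-injective operator, non-sparse solution, random weights, variational source condition, convergence rates

**MSC:** 65J20, 47A52, 90C31

**Abstract**

We study Tikhonov regularization with a weighted $\ell^1$-penalty for weak\*-to-weak continuous linear operators with arbitrary null space. The weights are independent and uniformly distributed in $[1,1+\varepsilon]$. We start from a variational source condition without error term, required uniformly in the weights. It always holds with some index function $\varphi$, and conditions of this kind govern rates in the Bregman distance. We prove that, for each right-hand side and almost all weights, it also controls the norm error. If $\sum_k k^s|x_k^\dagger|$ has finite mean for the norm minimizing solution $x^\dagger$, the rate is $\varphi(\delta)^{1/2}$ for $s>1$, and $\varphi(\delta)^\theta$ with any $\theta<\frac{s}{1+s}$ for $0<s\le1$.

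For $\varphi(t)=Ct^\kappa$ with $0<\kappa<1$, no reconstruction method attains a larger exponent uniformly under these hypotheses. The restriction to almost all weights is unavoidable: for a certain operator with one-dimensional null space and any fixed weights, no method has a rate valid for all solutions of a prescribed exponential decay.

## 1 Setting and notation

### 1.1 Setting

Consider the equation

$$Ax=y^\dagger,\qquad x\in\ell^1, \tag{1.1}$$

where $A$ is a bounded linear operator into a real Banach space $Y$ and $y^\dagger\in\mathcal R(A)$. Our only standing assumption is $\mathcal R(A^*)\subseteq c_0$, which is equivalent to sequential weak\*-to-weak continuity of $A$ [6, Lemma 2.1].

Fix $\varepsilon\in(0,1]$ and equip $W:=[1,1+\varepsilon]^{\mathbb N}$ with the product $\mathbb P$ of the uniform distributions. For $w\in W$ put

$$\|x\|_w:=\sum_k w_k|x_k|,\qquad V(w):=\min\{\|x\|_w: Ax=y^\dagger\}.$$

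The minimizers are called norm minimizing solutions. Given data with $\|y^\delta-y^\dagger\|\le\delta$, we approximate them by minimizers $x_\alpha^\delta$ of

$$\frac1p\|Ax-y^\delta\|^p+\alpha\|x\|_w,\qquad p\ge1,\ \alpha>0. \tag{1.2}$$

Weighted penalties have been standard since [4]. Choosing $w$ amounts to choosing the normalization of the columns of $A$ in the unweighted problem.

Our aim is to derive norm estimates from the inequality

$$g_w(x):=\|x\|_w-V(w)+\varphi(\|Ax-y^\dagger\|)\ge0\qquad\text{for all }x\in\ell^1,\ w\in W. \tag{1.3}$$

Here $\varphi$ is a concave index function, that is, concave, continuous and strictly increasing on $[0,\infty)$ with $\varphi(0)=0$. Such a $\varphi$ always exists (Proposition 2.1). For one fixed $w$, (1.3) is a variational source condition [11] with vanishing error term. It governs rates in a Bregman distance [13, 8], but that distance does not separate elements of $\ell^1$ which have the same signs.

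Known norm estimates need more. Linear rates for sparse solutions follow from a source condition and restricted injectivity [10]. For injective $A$, Flemming and Gerth [9], extending [3], proved

$$\|x_\alpha^\delta-x^\dagger\|\le c\inf_{n}\Big(\sum_{k>n}|x_k^\dagger|+\gamma_n\delta\Big) \tag{1.4}$$

with $\gamma_n$ depending only on $A$. They asked whether injectivity can be dropped, or whether assumptions on the angle between the null space and the faces of the unit ball are needed. The sharp rates in [15, 17] rely on two-sided operator estimates which imply injectivity. The closest earlier work is that of Flemming [6], who treats non-injective operators and non-sparse solutions under a family of range conditions indexed by sign patterns.

We show that for almost all weights no condition on the null space is required.

- For every $A$ and $y^\dagger$ as above and almost every $w$, the norm minimizing solution $x^\dagger$ is unique. For each $b>\frac12$, the usual choices of $\alpha$ and small $\delta$, Theorem 4.1 gives
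$$\|x_\alpha^\delta-x^\dagger\|\le C(w)\inf_n\Big(\sum_{k>n}|x^\dagger_k|+n^b\sqrt{\varphi(\delta)}\Big).$$
- If $\sum_k k^s|x_k^\dagger|$ has finite mean for some $s>0$, the critical exponent in the rate $\varphi(\delta)^\theta$ is
$$\theta_s:=\min\Big\{\frac12,\frac{s}{1+s}\Big\}.$$
Every $\theta<\theta_s$ is attained, and so is $\theta_s$ if $s>1$ (Corollary 4.2). For $\varphi(t)=Ct^\kappa$, $0<\kappa<1$, no method attains a larger exponent uniformly (Theorem 5.1). The endpoint for $s\le1$ is left open.
- For any fixed weights, including $w\equiv1$, estimate (1.4) can fail for all methods even if the null space is one-dimensional (Theorem 6.1).

The exceptional set of weights depends on $y^\dagger$. The limit $x^\dagger$ depends on $w$, and its unweighted norm is minimal up to the factor $1+\varepsilon$.

Random weights appear in the randomized lasso [14], where they serve variable selection. The idea of varying one cost coefficient at a time comes from the isolation lemma of discrete optimization [16, 1]. Generic uniqueness and generic quadratic growth are well known in finite dimensions, see [5] and its references. Here we need a quantitative version in infinite dimensions which also tolerates ill-posed perturbations of the constraints.

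### 1.2 Notation and tools

We write $\|x\|$ for the unweighted norm, $e^{(k)}$ for the unit sequences and $P_n$ for truncation after $n$ components. For real $s$ we put $|x|_s:=\sum_kk^s|x_k|$. Expectation over $w$ is denoted by $\mathbb E$.

Norm minimizing solutions and minimizers of (1.2) exist by [6, Proposition 2.2], applied after rescaling the components. We denote the set of norm minimizing solutions by $S_w$, and write $V(w,y)$ and $S_w(y)$ when the right-hand side varies. With $R:=2V(1,1,\ldots)$ we have $V(w)\le R$ on $W$.

For $t\ge0$ let

$$\Delta_w(t):=V(w)-\min\{\|x\|_w:\|Ax-y^\dagger\|\le t\}.$$

The minimum exists by weak\* compactness. Condition (1.3) says that $\Delta_w\le\varphi$ for all $w$. The functions $V(w)$ and $V(w)-\Delta_w(t)$ are infima of functions of $w$ which are continuous in the product topology, so they are Borel measurable.

We use the Hardy–Littlewood inequality in the following form, a consequence of [18, Theorem 7.4]. If $\nu$ is a finite Borel measure on $\mathbb R$ and $N(\sigma):=\sup_{t>0}\nu((\sigma,\sigma+t])/t$, then $\{N>\lambda\}$ has Lebesgue measure at most $6\nu(\mathbb R)/\lambda$. Integration over $\lambda$ gives

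$$\int_0^1N(\sigma)^\rho\,d\sigma\le\frac{(6\nu(\mathbb R))^\rho}{1-\rho},\qquad0<\rho<1. \tag{1.5}$$

## 2 Source condition, parameter choice, uniqueness

We first show that (1.3) is always available. Compare [7] for a fixed penalty and right-hand side.

**Proposition 2.1.** *Let $Q\subset\ell^1$ be compact. There is a concave index function $\varphi$ such that (1.3) holds for every $y^\dagger\in AQ$. Moreover,*

$$T_n:=\sup\Big\{\sum_{k>n}|x_k|: w\in W,\ y\in AQ,\ x\in S_w(y)\Big\}\to0.$$

*Proof.* Take sequences $w^n\in W$, $z^n\in Q$ and $x^n\in\ell^1$ with $\|Ax^n-Az^n\|\to0$ and $\|x^n\|_{w^n}\le V(w^n,Az^n)$. Along a subsequence, $w^n\to w$ componentwise, $z^n\to z$ in norm and $x^n\to x$ weakly\*. Then $Ax=Az$.

If $\bar x\in S_w(Az)$, then $\bar x+z^n-z$ is a solution for the right-hand side $Az^n$. Together with Fatou's lemma this gives

$$V(w,Az)\le\|x\|_w\le\liminf\|x^n\|_{w^n}\le\limsup V(w^n,Az^n)\le V(w,Az).$$

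Hence $V(w^n,Az^n)-\|x^n\|_{w^n}\to0$ along the subsequence. By Scheffé's lemma, $(w_k^nx_k^n)_k$ also converges in $\ell^1$.

Arguing by contradiction, the second fact yields $T_n\to0$. The first shows that the supremum $\bar\Delta(t)$ of $\Delta_w(t)$ over $w\in W$ and $y^\dagger\in AQ$ tends to zero with $t$. Since $\bar\Delta\le R_Q:=2\max_{z\in Q}\|z\|$, the function

$$\varphi(t):=t+\inf_{r>0}\big(\bar\Delta(r)+R_Q\,t/r\big)$$

is a concave index function with $\varphi\ge\bar\Delta$. □

Fix $\tau\ge1$. We consider the a priori choice and the discrepancy principle,

$$\alpha=\delta^p/\varphi(\delta)\qquad\text{or}\qquad\delta\le\|Ax_\alpha^\delta-y^\delta\|\le\tau\delta. \tag{2.1}$$

The next estimate is standard, cf. [12].

**Lemma 2.2.** *Under (1.3) and (2.1) we have $g_w(x_\alpha^\delta)\le(1+\tau)\varphi(\delta)$.*

*Proof.* Let $r:=\|Ax_\alpha^\delta-y^\delta\|/\delta$. Compare with an element of $S_w$ in (1.2) and use the concavity of $\varphi$ to get

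$$g_w(x_\alpha^\delta)\le\frac{\delta^p}{p\alpha}(1-r^p)+(1+r)\varphi(\delta).$$

For $1\le r\le\tau$ the claim follows. For the a priori choice, Young's inequality $r\le r^p/p+1-1/p$ bounds the right-hand side by $2\varphi(\delta)$. □

The function $V$ is concave and non-decreasing in each $w_k$. For $w_k<1+\varepsilon$ let $u_k(w)$ be its right derivative with respect to $w_k$. This is a Borel function, non-increasing and right-continuous in $w_k$. Every $x^\dagger\in S_w$ satisfies

$$V(w+te^{(k)})\le V(w)+t|x_k^\dagger|\qquad\text{whenever }w+te^{(k)}\in W. \tag{2.2}$$

In particular $0\le u_k\le R$. Let $W_0$ be the set of all $w\in(1,1+\varepsilon)^{\mathbb N}$ at which every partial derivative of $V$ exists.

**Proposition 2.3.** *We have $\mathbb P(W_0)=1$. For $w\in W_0$ the set $S_w$ consists of one element $x^\dagger=x^\dagger(w)$, and $|x_k^\dagger|=u_k(w)$ for all $k$.*

*Proof.* A concave function of one variable is differentiable outside a countable set, so Fubini's theorem gives $\mathbb P(W_0)=1$. For $w\in W_0$, inequality (2.2) with both signs of $t$ shows $|x_k^\dagger|=u_k(w)$ for every $x^\dagger\in S_w$. Thus two elements of $S_w$ and their midpoint have the same absolute values in each component, which forces them to coincide. □

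## 3 Distance to the norm minimizing solution

In this section $w\in W_0$, $x\in\ell^1$ and $r\ge\|Ax-y^\dagger\|$. The distance from $x$ to $x^\dagger$ is controlled by the deficits

$$d_k:=\big(|x_k^\dagger|-|x_k|\big)_+ .$$

**Lemma 3.1.** *We have*

$$\|x-x^\dagger\|\le2\big(\|x\|_w-V(w)+\Delta_w(r)\big)+4\sum_kd_k.$$

*Proof.* Real numbers satisfy $|a-b|+|a+b|=2|a|+2(|b|-|a|)_+$. Therefore

$$\|x-x^\dagger\|_w+\|x+x^\dagger\|_w=2\|x\|_w+2\sum_kw_kd_k.$$

The midpoint of $x$ and $x^\dagger$ has residual at most $r$, so $\|x+x^\dagger\|_w\ge2V(w)-2\Delta_w(r)$. It remains to use $1\le w_k\le2$. □

To estimate $d_k$ we increase the $k$-th weight. Write $w^{k,t}:=w+\varepsilon te^{(k)}$. By convention, $u_k(w')=0$ and $\Delta_{w'}=0$ if $w'=w^{k,t}$ satisfies $w'_k\ge1+\varepsilon$.

**Lemma 3.2.** *For every $k$ and every $t>0$,*

$$d_k\le u_k(w)-u_k(w^{k,t})+\frac{\big(\|x\|_w-V(w)+\Delta_{w^{k,t}}(r)\big)_+}{\varepsilon t}.$$

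*Proof.* Put $w':=w^{k,t}$. If $w_k'\ge1+\varepsilon$, use $d_k\le u_k(w)$. Otherwise, the concavity of $V$ and the definition of $\Delta_{w'}$ give

$$V(w)+\varepsilon t\,u_k(w')\le V(w')\le\|x\|_w+\varepsilon t|x_k|+\Delta_{w'}(r).$$

Hence $u_k(w)-|x_k|$ is at most the asserted bound, and that bound is non-negative. □

This leads us to the quantities

$$M_k(w):=\sup_{t>0}\frac{u_k(w)-u_k(w^{k,t})}{t}.$$

They are measurable, since rational $t$ suffice by right-continuity. They reflect the geometry of the null space, but their moments can be bounded without any knowledge of it.

**Lemma 3.3.** *With $m_k:=\mathbb E|x_k^\dagger|$ and $0<\rho<1$,*

$$\mathbb E\,M_k^{\rho/2}\le\frac{(6m_k)^{\rho/2}}{1-\rho}.$$

*Proof.* Fix all weights except $w_k=1+\varepsilon\sigma$. Let $v(\sigma):=u_k(w)$ for $0\le\sigma<1$ and $v(\sigma):=0$ for $\sigma\ge1$. There is a finite measure $\nu_0$ on $(0,1]$ with $v(\sigma)=\nu_0((\sigma,1])$. The measure $\nu(d\xi):=\xi\,\nu_0(d\xi)$ has total mass $m:=\int_0^1v$, and

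$$\sigma\big(v(\sigma)-v(\sigma+t)\big)\le\nu((\sigma,\sigma+t]).$$

So $M_k\le N(\sigma)/\sigma$ with $N$ as in (1.5). The Cauchy–Schwarz inequality yields

$$\int_0^1M_k^{\rho/2}\,d\sigma\le\Big(\int_0^1N^\rho\,d\sigma\Big)^{1/2}\Big(\int_0^1\sigma^{-\rho}\,d\sigma\Big)^{1/2}\le\frac{(6m)^{\rho/2}}{1-\rho}.$$

Now integrate over the other weights and apply Jensen's inequality. □

## 4 A variational source condition for almost all weights

**Theorem 4.1.** *Assume (1.3). Let $s\ge0$ be such that $B:=\mathbb E|x^\dagger|_s<\infty$, which always holds for $s=0$. Let $b\ge0$ satisfy $b>\frac{1-s}2$. Then there is an almost surely finite measurable function $K$ on $W$ such that, for almost every $w$,*

$$\|x-x^\dagger\|\le2g_w(x)+4\sum_{k>n}|x_k^\dagger|+8K(w)\,n^b\sqrt{g_w(x)/\varepsilon} \tag{4.1}$$

*for all $x\in\ell^1$ and $n\in\mathbb N$. Moreover, $\mathbb EK^\rho\le cB^{\rho/2}$ with $c,\rho>0$ depending only on $s$ and $b$.*

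*Proof.* Put $K:=\sum_kk^{-b}\sqrt{M_k}$. Since $2b+s>1$, we can choose $\rho\in(0,1)$ with $\rho(2b+s)>2-\rho$. Subadditivity of $t\mapsto t^\rho$, Lemma 3.3 and Hölder's inequality give

$$\mathbb EK^\rho\le\frac{6^{\rho/2}}{1-\rho}\sum_kk^{-b\rho}m_k^{\rho/2}\le\frac{(6B)^{\rho/2}}{1-\rho}\Big(\sum_kk^{-\frac{\rho(2b+s)}{2-\rho}}\Big)^{1-\rho/2}<\infty.$$

Let $w\in W_0$ with $K(w)<\infty$, and take $r=\|Ax-y^\dagger\|$. By Lemma 3.2 and (1.3),

$$d_k\le\inf_{t>0}\Big(tM_k+\frac{g_w(x)}{\varepsilon t}\Big)=2\sqrt{M_k\,g_w(x)/\varepsilon}.$$

Insert this bound for $k\le n$, and $d_k\le|x_k^\dagger|$ for $k>n$, into Lemma 3.1. □

**Corollary 4.2.** *Assume (1.3) and $\mathbb E|x^\dagger|_s\le B<\infty$ for some $s>0$. Let $\theta=\frac12$ if $s>1$, and $0<\theta<\frac s{1+s}$ if $s\le1$. Then for almost every $w$ there is $\beta(w)>0$ such that*

$$\beta(w)\min\big\{\|x-x^\dagger\|,\|x-x^\dagger\|^{1/\theta}\big\}\le\|x\|_w-\|x^\dagger\|_w+\varphi(\|Ax-Ax^\dagger\|) \tag{4.2}$$

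*for all $x\in\ell^1$. With either choice in (2.1),*

$$\|x_\alpha^\delta-x^\dagger\|\le C(w)\,\varphi(\delta)^\theta \tag{4.3}$$

*for all $\delta>0$ with $\varphi(\delta)\le1$ and all admissible $y^\delta$. For each $\eta\in(0,1)$, with probability at least $1-\eta$, the constant $C(w)$ is bounded by a number depending only on $s,\theta,B,\varepsilon,\tau,\eta$.*

*Proof.* Write $g=g_w(x)$. If $s>1$, take $b=0$ and let $n\to\infty$ in (4.1).

If $s\le1$, take $b=\frac s{2\theta}-s>\frac{1-s}2$. The sum in (4.1) is at most $n^{-s}|x^\dagger|_s$. Choose $n=\lceil g^{-\theta/s}\rceil$ if $g>0$, and let $n\to\infty$ if $g=0$.

In all cases,

$$\|x-x^\dagger\|\le C_0(w)\max\{g,g^\theta\},\qquad C_0:=2+4|x^\dagger|_s+2^{b+3}K/\sqrt\varepsilon.$$

This gives (4.2) with $\beta=C_0^{-1/\theta}$. By Lemma 2.2 it also gives (4.3) with $C=(1+\tau)C_0$. The last assertion follows from Markov's inequality. □

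Even without information on $\varphi$ or on decay, convergence is uniform on compact sets in the following sense.

**Corollary 4.3.** *Let $Q\subset\ell^1$ be compact, let $\varphi$ be as in Proposition 2.1, and let $\eta\in(0,1)$. There is a function $\psi$ with $\psi(\delta)\to0$ as $\delta\to0$ and the following property. For each $y^\dagger\in AQ$, with probability at least $1-\eta$, the choices (2.1) yield $\|x_\alpha^\delta-x^\dagger\|\le\psi(\delta)$ for all $\delta>0$ and all admissible $y^\delta$.*

*Proof.* Apply Theorem 4.1 with $s=0$ and $b=1$, followed by Lemma 2.2 and Markov's inequality. We may take $\psi(\delta)=C\inf_n\big(\varphi(\delta)+T_n+n\sqrt{\varphi(\delta)}\big)$. □

If we average over the weights, uniformity in (1.3) can be dropped, and the same quantity bounds the error from above and from below.

**Theorem 4.4.** *Let $y^\dagger\ne0$ and $\delta>0$. Put $D(t):=\mathbb E\Delta_w(t)$ and $a_n:=\sup_{k>n}\|Ae^{(k)}\|$.*

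*(i) For each $w\in W_0$ there are admissible data $y^\delta$ with $\|x_\alpha^\delta-x^\dagger\|\ge\frac12\Delta_w(\delta)$ for all $\alpha>0$.*

*(ii) Let $r:=(1+\tau)\delta$ and $n\in\mathbb N$. Under the discrepancy principle the error is bounded, uniformly in $y^\delta$, by a measurable function of $w\in W_0$ whose mean is at most*

$$2D(r)+4D(Ra_n)+8n\sqrt{R\,D(r)/\varepsilon}.$$

*Proof.* (i) Take $x$ with $\|Ax-y^\dagger\|\le\delta$ and $\|x\|_w=V(w)-\Delta_w(\delta)$, and put $y^\delta:=Ax$. Then $\|x_\alpha^\delta\|_w\le\|x\|_w$, so $\|x_\alpha^\delta-x^\dagger\|_w\ge\Delta_w(\delta)$.

(ii) The discrepancy principle implies $\|Ax_\alpha^\delta-y^\dagger\|\le r$ and $\|x_\alpha^\delta\|_w\le V(w)$. The element $P_nx^\dagger$ has residual at most $Ra_n$, so $\sum_{k>n}|x_k^\dagger|\le\Delta_w(Ra_n)$. Lemmas 3.1 and 3.2 bound the error by

$$2\Delta_w(r)+4\Delta_w(Ra_n)+4\sum_{k\le n}\Big(u_k(w)-u_k(w^{k,t})+\frac{\Delta_{w^{k,t}}(r)}{\varepsilon t}\Big).$$

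Translation of the variable $w_k$ shows that each summand has mean at most $Rt+D(r)/(\varepsilon t)$. Shrinking $x^\dagger$ shows $D(r)>0$, so we may choose $t=\sqrt{D(r)/(\varepsilon R)}$. □

Suppose that $a_n$ decays like a negative power of $n$. Then a Hölder bound on $D$ is necessary for a Hölder rate of the mean worst-case error under any parameter choice, and sufficient under the discrepancy principle. The two exponents may differ.

## 5 Optimality of the exponent

**Theorem 5.1.** *Let $s>0$ and $\kappa,\eta\in(0,1)$. There are an operator $A:\ell^1\to\ell^2$ with $\|Ae^{(k)}\|\to0$, a set $\mathcal Y\subset\mathcal R(A)$ and constants $c,C>0$ with the following properties.*

*(i) Each $y^\dagger\in\mathcal Y$ satisfies (1.3) with $\varphi(t)=Ct^\kappa$, and $|x^\dagger|_s\le C$ for all $w\in W$ and $x^\dagger\in S_w(y^\dagger)$.*

*(ii) For each $\delta\in(0,1]$ there are $y,\tilde y\in\mathcal Y$ with $\|y-\tilde y\|\le\delta$ whose norm minimizing solutions are, with probability at least $1-\eta$, unique and at distance at least $c\,\delta^{\kappa\theta_s}$.*

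A method which receives $y^\delta=y$ cannot distinguish the two right-hand sides, even if it knows $w$ and $\delta$. For each weight in the event of (ii), it errs by at least $\frac c2\delta^{\kappa\theta_s}$ for one of them. Hence no method satisfies the uniform estimate of Corollary 4.2 with an exponent $\theta>\theta_s$.

The cases $s\le1$ and $s>1$ need different constructions. In both, almost sure uniqueness follows from Proposition 2.3.

### 5.1 Proof for $s\le1$

Split the components into consecutive blocks $j=1,2,\ldots$. With $N=2^j$, block $j$ consists of two groups of $N$ components and one further component $z$. Denote the sums over the two groups by $U$ and $U'$. Choose $m\ge1$ with $2e^{-m}\le\eta$ and put

$$\mu:=N^{-s},\qquad\mu':=\mu/N,\qquad q:=\mu^{1/\kappa-1},\qquad q':=(\mu')^{1/\kappa-1}.$$

The operator $A$ maps block $j$ to the two numbers

$$q\,(U+U'),\qquad q'\,(z+mU/N).$$

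Its columns tend to zero. For $\zeta\in\{0,1\}$ let $y^{j,\zeta}$ equal $(q\mu,\,q'm\mu'\zeta)$ in block $j$ and zero elsewhere. These elements form $\mathcal Y$. In block $j$ the equations read

$$U+U'=\mu,\qquad z=\tfrac mN(\zeta\mu-U).$$

Taking $U=\zeta\mu$ shows $V(w)\le2\mu$. Norm minimizing solutions are supported in block $j$, whose indices are at most $5N$. So $|x^\dagger|_s\le2\cdot5^s$.

Let $\omega,\omega'$ be the smallest weights in the two groups, and let $x$ have residual at most $t$. Correcting one component of the second group and the component $z$, and deleting the other blocks, turns $x$ into a solution. Hence

$$V(w)-\|x\|_w\le2t/q+2t/q'.$$

Also $V(w)\le\min\{\omega,\omega'\}\mu+2m\mu'$ and $\|x\|_w\ge\min\{\omega,\omega'\}(\mu-t/q)$, so

$$V(w)-\|x\|_w\le2t/q+2m\mu'.$$

Together with $V(w)\le2\mu$, these bounds give

$$\Delta_w(t)\le2\min\{\mu,t/q\}+2\min\{m\mu',t/q'\}\le2(1+m)t^\kappa.$$

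This proves (i).

For given $U$, the least weighted norm of a solution is

$$\omega|U|+\omega'|\mu-U|+w_z\tfrac mN|U-\zeta\mu|,$$

where $w_z\ge1$ is the weight of $z$. With probability at least $1-2e^{-m}$, both $\omega$ and $\omega'$ are less than $1+m/N$. Then $|\omega-\omega'|<m/N$, and the only minimizer is $U=\zeta\mu$.

On this event the solutions for $\zeta=0$ and $\zeta=1$ have distance at least $\mu=(\mu')^{s/(1+s)}$. The data have distance $m(\mu')^{1/\kappa}$. Taking the smallest $j$ for which the latter is at most $\delta$ proves (ii). □

### 5.2 Proof for $s>1$

We encode an iterated tent map in the null space. Folding constructions of this type are known from the approximation of the disc in [2] and of the square function in [21]. To make the construction work for random weights, we average them over many copies of each component.

*Step 1: the operator.* For $j\ge0$ let $\gamma_j:=\frac1{20(j+1)^2}$ and $N_j:=N(j+1)^6$, with an integer $N$ to be chosen in Step 3. Define

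$$\lambda_0:=1,\qquad\lambda_j:=\frac{1+12\gamma_{j-1}}{4(1-\gamma_j)}\,\lambda_{j-1}.$$

Then $\lambda_j\le\lambda_{j-1}/2$ and $4^{-j}\le\lambda_j\le C4^{-j}$.

Split the components into consecutive levels $j\ge0$. Level $j$ consists of groups $(j,1),\ldots,(j,4)$ with $N_j$ components each, except that $(0,1)$ and $(0,2)$ are omitted. Let $X$ be the space of sequences $\xi$ with finite norm $\sum_j\lambda_j|\xi_j|$. Given intervals $[a_j,b_j]\subseteq[-1,1]$ and $\xi\in X$, put $z_j:=2\xi_{j-1}-1$ and

$$f_{j,1}:=\frac{\xi_j+z_j}2,\quad f_{j,2}:=\frac{\xi_j-z_j}2,\quad f_{j,3}:=\frac52(b_j-\xi_j),\quad f_{j,4}:=2(\xi_j-a_j).$$

Let $x(\xi)$ take the value $\lambda_jf_{j,i}/N_j$ on each component of group $(j,i)$. Then $x(\xi)=x(0)+H\xi$, where $H:X\to\ell^1$ is bounded, linear and independent of the intervals.

Define the bounded operator $\Lambda:\ell^1\to X$ by letting $[\Lambda x]_j$ be the sum of $x$ over group $(j,4)$, divided by $2\lambda_j$. Since $\Lambda H=I$, the operator $\Pi:=I-H\Lambda$ has null space $\mathcal R(H)$.

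With $q:=4^{1-1/\kappa}<1$, let $Ax$ be obtained from $\Pi x$ by multiplying level $j$ by $q^j\sqrt{N_j}$. Since $\Pi$ maps level $j$ into levels $j$ and $j+1$, we have $\|Ae^{(k)}\|\to0$. Let $\mathcal Y$ consist of the elements $y^\dagger=Ax(0)$ for all choices of intervals. The solutions of (1.1) are exactly the $x(\xi)$.

*Step 2: proof of (i).* Let $w\in W$ be arbitrary. Suppose $\xi_j$ has distance $d>0$ from $[a_j,b_j]$, and move it to the nearest point of that interval. The weighted norm of groups $(j,3)$ and $(j,4)$ decreases by at least $\frac92\lambda_jd$. That of all other groups increases by at most $2(\lambda_j+2\lambda_{j+1})d\le4\lambda_jd$. Hence

$$\xi_j\in[a_j,b_j]\quad\text{for every }j\text{ and every minimizer }\xi. \tag{5.1}$$

Level $j$ of a norm minimizing solution therefore has norm at most $C4^{-j}$. Its indices are at most $4N(j+1)^7$, so $|x^\dagger|_s\le C$.

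Let $V_J$ be the minimum over $\xi$ of the weighted norm of levels $0,\ldots,J$ of $x(\xi)$. The argument for (5.1) also applies to this finite problem. Extending a minimizer by zero gives $V(w)\le V_J+C4^{-J}$.

Now let $\|Ax-y^\dagger\|\le t$ and put $\xi:=\Lambda(x-x(0))$. Then $x-x(\xi)=\Pi(x-x(0))$. By the Cauchy–Schwarz inequality, level $j$ of this difference has $\ell^1$-norm at most $2q^{-j}t$. Thus $\|x\|_w\ge V_J-Cq^{-J}t$, and

$$\Delta_w(t)\le C(4^{-J}+q^{-J}t)\qquad\text{for all }J\ge0.$$

For $0<t\le1$ choose $J$ with $4^{-(J+1)/\kappa}<t\le4^{-J/\kappa}$. For $t>1$ use $V(w)\le C$. In both cases $\Delta_w(t)\le Ct^\kappa$.

*Step 3: the tent map.* Let $\omega_{j,i}$ be the average weight in group $(j,i)$, divided by $1+\varepsilon/2$. Then

$$\|x(\xi)\|_w=(1+\varepsilon/2)\sum_jF_j,\qquad F_j:=\lambda_j\sum_i\omega_{j,i}|f_{j,i}|.$$

Let $\Omega$ be the event that $|\omega_{j,i}-1|\le\gamma_j$ for all groups. By Chebyshev's inequality its complement has probability at most $\sum_j(3N_j\gamma_j^2)^{-1}$. We fix $N$ so large that this sum is at most $\eta$.

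Fix $w\in\Omega$ and let all intervals be $[-1,1]$. Denote by $G_j(t)$ the minimum of $F_0+\cdots+F_j$ over $\xi_0,\ldots,\xi_{j-1}$ when $\xi_j=t$. This is a convex function on $\mathbb R$. We claim:

(a) On $[0,1]$, $G_j$ is affine with slope $\lambda_j\nu_j$, where $|\nu_j|\le\frac12+6\gamma_j$.

(b) For $j\ge1$ there is a sign $\sigma_j$ such that, for every $t\in[0,1]$, the minimum is attained with $\xi_{j-1}=(1+\sigma_jt)/2$.

For $j=0$ we have $\nu_0=2\omega_{0,4}-\frac52\omega_{0,3}$, which satisfies (a). Assume (a) for $j-1$ and put $\mu:=\lambda_{j-1}\nu_{j-1}/(2\lambda_j)$. The definition of $\lambda_j$ gives $|\mu|\le1-\gamma_j$. By convexity,

$$G_{j-1}\Big(\frac{1+z}2\Big)\ge G_{j-1}\Big(\frac12\Big)+\lambda_j\mu z,\qquad\text{with equality for }|z|\le1. \tag{5.2}$$

For $t\in[0,1]$ consider

$$z\mapsto\mu z+\tfrac12\omega_{j,1}|t+z|+\tfrac12\omega_{j,2}|t-z|.$$

This function is non-increasing for $z\le-t$, affine on $[-t,t]$ and non-decreasing for $z\ge t$. Its minimum is therefore

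$$t\,\min\{\omega_{j,1}+\mu,\ \omega_{j,2}-\mu\},$$

attained at $z=\sigma_jt$ with a sign independent of $t$. Equality holds in (5.2) at that point. This proves (b) and shows that $G_j$ is affine on $[0,1]$, with

$$\nu_j=\min\{\omega_{j,1}+\mu,\ \omega_{j,2}-\mu\}+2\omega_{j,4}-\tfrac52\omega_{j,3}.$$

The minimum lies in $[0,1+\gamma_j]$, and the sum of the other two terms differs from $-\frac12$ by at most $\frac92\gamma_j$. So (a) holds for $j$.

*Step 4: proof of (ii).* For $J\ge1$ and $\zeta\in\{0,1\}$, let $y^{J,\zeta}\in\mathcal Y$ correspond to $a_J=b_J=\zeta$, all other intervals being $[-1,1]$. The two offsets $x(0)$ differ only on level $J$, by $O(\lambda_J/N_J)$ in each component. After applying $\Pi$, the same bound holds on levels $J$ and $J+1$, and the other levels vanish. Hence

$$\|y^{J,0}-y^{J,1}\|\le Cq^J4^{-J}=C4^{-J/\kappa}.$$

By (5.1), minimizers for $y^{J,\zeta}$ have $\xi_J=\zeta$. The variables $\xi_0,\ldots,\xi_{J-1}$ enter neither the levels above $J$ nor the groups $(J,3)$ and $(J,4)$. For $w\in\Omega$, (b) therefore provides a minimizer with

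$$\xi_J=\zeta,\qquad\xi_{j-1}=\frac{1+\sigma_j\xi_j}2\quad(1\le j\le J). \tag{5.3}$$

The signs do not depend on $\zeta$, so the two values of $\xi_0$ differ by exactly $2^{-J}$. Group $(0,4)$ shows that the two solutions have distance at least $2\cdot2^{-J}$. Taking the smallest $J\ge1$ with $C4^{-J/\kappa}\le\delta$ proves (ii). □

**Remark 5.2.** The exponent in (4.2) is optimal even for a single right-hand side. Let all intervals be $[-1,1]$ and let $w\in\Omega\cap W_0$. In the minimizer $\xi$, replace $\xi_0,\ldots,\xi_J$ by (5.3). This costs no more than changing $\xi_J$ alone, that is, at most $C4^{-J}$. For one of the two values of $\zeta$, the resulting solution has distance at least $2^{-J}$ from $x^\dagger$.

Thus (4.2) fails for every $\theta>\frac12$, whatever $\beta>0$ and $\varphi$ are. In particular, the variational source condition of [6], which has the distance itself on the left-hand side, fails here on a set of weights of probability at least $1-\eta$.

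## 6 Fixed weights

Let $h_k:=(3/4)^k$ and define $A:\ell^1\to\ell^2$ by

$$[Ax]_k:=\frac1k\Big(x_k-\frac{h_k}{h_1}x_1\Big). \tag{6.1}$$

Its columns tend to zero, and its null space is spanned by $h$.

**Theorem 6.1.** *Let $A$ be given by (6.1). Let $w\in[1,2]^{\mathbb N}$, let $\Phi_\delta:\ell^2\to\ell^1$, $\delta>0$, be arbitrary maps, and let $\psi$ be a positive function with $\psi(\delta)\to0$ as $\delta\to0$. Then there is $y^\dagger$ with exactly one norm minimizing solution $x^\dagger$, satisfying $|x_k^\dagger|\le(3/4)^k$, such that*

$$\frac{\|\Phi_{\delta_j}(y^j)-x^\dagger\|}{\psi(\delta_j)}\to\infty$$

*for suitable $\delta_j\to0$ and $y^j$ with $\|y^j-y^\dagger\|\le\delta_j$.*

*Proof.* Choose signs $\sigma_n$ successively, each opposite to the sign of $\sum_{k<n}\sigma_kw_kh_k$, and arbitrary if that sum vanishes. Since $w_nh_n<3h_n\le\sum_{k>n}w_kh_k$, induction gives

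$$\Big|\sum_{k\le n}\sigma_kw_kh_k\Big|<\sum_{k>n}w_kh_k\qquad\text{for all }n.$$

Hence $\sum_k\sigma_kw_kh_k=0$, and both signs occur infinitely often.

Choose $\delta_j\le1/j$ with $\psi(\delta_j)\le4^{-j}/j$. Choose $0=n_0<n_1<\cdots$ with $\|A\|\sum_{k>n_j}h_k\le\delta_j$ for $j\ge1$. We construct intervals $I_j=[c_j-4^{-j},c_j+4^{-j}]$, starting from $c_1=0$. Given $c_j$, put

$$t_k:=c_j-\sigma_k4^{-j}\quad(n_{j-1}<k\le n_j),\qquad y^j:=-\sum_{k\le n_j}t_kh_kAe^{(k)}.$$

The two choices $c_{j+1}=c_j\pm4^{-j}/2$ give intervals in the interior of $I_j$ which are $4^{-j}/2$ apart. Select one whose distance from $t_1+[\Phi_{\delta_j}(y^j)]_1/h_1$ is at least $4^{-j}/4$.

Let $t^*$ be the common point of the intervals, and put $y^\dagger:=-\sum_kt_kh_kAe^{(k)}$. Since $|t_k|\le\frac14$, we have $\|y^j-y^\dagger\|\le\delta_j$. The solutions are the sequences $((t-t_k)h_k)_k$ with $t\in\mathbb R$, and

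$$\sum_kw_kh_k|t-t_k|\ge\sum_kw_kh_k\sigma_k(t-t_k).$$

The right-hand side does not depend on $t$. Equality holds at $t^*$, because $t^*-t_k$ has sign $\sigma_k$. For $t\ne t^*$ the inequality is strict, because $t_k\to t^*$ and both signs occur infinitely often.

Thus $x_k^\dagger=(t^*-t_k)h_k$ is the unique norm minimizing solution, and $|x_k^\dagger|\le h_k$. By the choice of $I_{j+1}$, the error in the first component alone is at least $h_14^{-j}/4\ge\frac3{16}\,j\,\psi(\delta_j)$. □

An estimate (1.4) with constants depending only on $A$ and $w$ would provide one function $\psi$ for all these solutions. So (1.4) does not extend to non-injective operators. In contrast, Corollary 4.3 applies to the compact set $\{x:|x_k|\le(3/4)^k\text{ for all }k\}$. The difference is that the weights there are drawn independently of the right-hand side.

## 7 Examples

The hypotheses of Corollary 4.2 can often be deduced from the decay of one solution, which need not be norm minimizing. We use the following auxiliary criterion. Its proof is a cut-off and absorption argument in the spirit of Widman's hole filling [20].

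**Lemma 7.1.** *Let $\Pi:\ell^1\to\ell^1$ be bounded and linear with $A\Pi=A$. Suppose that, for some $s_0,a,c>0$ and $\vartheta\in(0,1]$ and all $x\in\ell^1$,*

$$|\Pi x|_{\pm s_0}\le c|x|_{\pm s_0},\qquad|\Pi x|_{-a}\le c\|Ax\|^\vartheta\|x\|^{1-\vartheta}.$$

*Let $0<s\le s_0\min\{1,\frac1{8c}\}$, and let $x^0\neq0$ solve (1.1) with $|x^0|_s<\infty$. Then $|x^\dagger|_s\le5|x^0|_s$ for all $w\in W$ and $x^\dagger\in S_w$. Moreover, (1.3) holds with*

$$\varphi(t)=C|x^0|_s^{1-\kappa}t^\kappa,\qquad\kappa=\frac{\vartheta s}{s+a}.$$

*Proof.* For $\lambda>0$ let $\psi_k:=\min\{1,(k/\lambda)^s\}$ and $\chi_k:=1-\psi_k$, regarded as multipliers. Put $\mu_{kl}:=\max\{k/l,l/k\}$. Then

$$|\psi_k-\psi_l|\le\psi_l(\mu_{kl}^s-1)\le\psi_l\,\frac s{s_0}\,\mu_{kl}^{s_0}.$$

The matrix of $\Pi$ satisfies $\sum_k|\Pi_{kl}|\mu_{kl}^{s_0}\le2c$. Consequently,

$$\|(\Pi\chi-\chi\Pi)v\|\le\tfrac14\|\psi v\|\qquad\text{for all }v\in\ell^1.$$

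Given $x$, put $v:=x-x^0$. The element

$$x^0+(I-\Pi)\chi v=\psi x^0+\chi x-\chi\Pi v-(\Pi\chi-\chi\Pi)v$$

solves (1.1), so its weighted norm is at least $V(w)$. Using $\|\chi x\|_w\le\|x\|_w-\|\psi x\|$, we obtain

$$\tfrac12\|\psi x\|\le\|x\|_w-V(w)+\tfrac52\lambda^{-s}|x^0|_s+2c\lambda^a\|Av\|^\vartheta\|v\|^{1-\vartheta}.$$

For $x\in S_w$, multiply by $\lambda^s$ and let $\lambda\to\infty$ to get the first claim. For (1.3) we may assume $\|x\|_w<V(w)$. Then $Av\ne0$ and $\|v\|\le3|x^0|_s$, and we choose $\lambda=(\|Av\|/|x^0|_s)^{-\vartheta/(s+a)}$. □

Suppose that such a $\Pi$ exists and some solution has $|x^0|_s<\infty$ for some $s>0$. After decreasing $s$ if necessary, Corollary 4.2 gives a Hölder rate for almost every $w$.

**Example 7.2.** For the operator (6.1), take $\Pi x=x-(x_1/h_1)h$, $s_0=1$, $a=2$ and $\vartheta=1$. The class of right-hand sides in Theorem 6.1 admits no common rate for any fixed weights. Yet each of its members has a Hölder rate, with a common exponent, for almost all weights.

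**Example 7.3.** Differentiation from incomplete Fourier data leads in [6, Example 7.3] to the operator $A:\ell^1\to\ell^2$ with $[Ax]_{2l}=0$ and

$$[Ax]_1=\frac{x_1}2+\sum_l\frac{x_{2l+1}}{\sqrt2\,\pi l},\qquad[Ax]_{2l+1}=\frac{x_{2l}-x_{2l+1}-\sqrt2\,x_1}{2\pi l}.$$

Its null space is infinite-dimensional, and rates were verified there for one sparse solution. Put

$$\Pi e^{(2l+1)}:=\frac{e^{(2)}+e^{(3)}}l-e^{(2l)}\qquad(l\ge2),$$

and let $\Pi$ fix the other unit sequences. Then $A\Pi=A$, and $\Pi$ is bounded for $|\cdot|_{\pm1}$.

Summing $2\pi l[Ax]_{2l+1}$ over $l\le n$ gives $\sqrt2\,n|x_1|\le\|x\|+2\pi n^{3/2}\|Ax\|$. Optimizing $n$, we get $|x_1|\le C\|Ax\|^{2/3}\|x\|^{1/3}$. Moreover, $[\Pi x]_1=x_1$ and $[\Pi x]_{2l+1}=0$ for $l\ge2$. Solving $A\Pi x=Ax$ for the remaining components yields $|\Pi x|_{-2}\le C(\|Ax\|+|x_1|)$.

Lemma 7.1 applies with $a=2$ and $\vartheta=\frac23$. So every right-hand side which has a solution with $|x^0|_s<\infty$ for some $s>0$ has a Hölder rate for almost all weights.

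**Example 7.4.** Let $(\phi_k)$ be a finite union of sufficiently regular orthonormal wavelet bases of $L^2(\mathbb T^d)$, ordered by scale, and put $Tx:=\sum_kx_k\phi_k$. Let $A=FT$, where $F:L^2\to Y$ is bounded and $\|f\|_{H^{-r}}\le C\|Ff\|$ for some $r\ge0$. Since $A$ is bounded on $\ell^2$, we have $\mathcal R(A^*)\subseteq c_0$.

Let $\Pi x$ consist of the coefficients of $Tx$ in the first basis, with zeros elsewhere. For each single basis, the coefficient norm $|\cdot|_s$ is equivalent to the norm of $B_{1,1}^{d/2+sd}$ in the range allowed by the regularity of the wavelets [19, Section 1.3]. Hence Lemma 7.1 applies with $\vartheta=1$ and $a>\frac12+\frac rd$.

If $y^\dagger=Ff$ with $f\in B_{1,1}^\sigma$ and $\sigma>d/2$, the redundant coefficient sequence $x_\alpha^\delta$ therefore converges at a Hölder rate for almost all weights. Neither sparsity of $f$ nor incoherence of the bases is required.
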